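# The Computational Price of Inconsistent Separation: Optimal Polynomial-Time Classifiers Under Smooth Additive Decision Boundary

Claude

*Autonomous unpublished manuscript*

## Abstract

Deep neural network (DNN) classifiers have dimension-free convergence rates when the decision boundary is structured, for instance additive. These rates concern exact empirical risk minimizers, and it is unclear which of them an efficient algorithm can reach. We answer this question for additive $\beta$-smooth boundaries. First, we construct a polynomial-time classifier that estimates the boundary with the minimax exponent under Tsybakov's noise condition alone. Second, assuming that noisy XOR is hard, we prove that its excess risk exponent is the best possible in polynomial time, in every fixed dimension above an explicit threshold. For noise exponent $\kappa$, this exponent is $\beta\kappa/(\beta(\kappa+2)+\kappa)$, while the minimax exponent is $\beta(\kappa+1)/(\beta(\kappa+2)+\kappa)$. We also determine the polynomial-time exponent when the class separation varies between two exponents $\kappa<\kappa^+$ with $\kappa^+\ge1$. The gap closes exactly when they coincide. Inconsistent separation, proposed earlier as an explanation for suboptimal DNN bounds, is therefore an obstacle for every efficient method.

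## 1. Introduction

A standard explanation for the success of deep learning is that networks exploit low-dimensional structure. Hu, Liu, Shang and Cheng (2022) made this precise for classification. They showed that DNN classifiers attain dimension-free minimax rates when the decision boundary is compositional, with additive boundaries as their main example. Their result requires the separation between the classes to be locally consistent along the boundary. Under Tsybakov's noise condition alone, their bound reduces to the slower one of Kim, Ohn and Kim (2021), and they identified inconsistent separation as a potential source of this loss.

From a purely statistical viewpoint, this diagnosis is puzzling. Inconsistent separation means that some labels are less noisy than the noise condition allows, and the estimators of Mammen and Tsybakov (1999) are minimax optimal regardless. However, all these estimators solve global nonconvex optimization problems, and Hu et al. list the lack of guidance on optimization as the first limitation of their theory.

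We show that the two issues are linked: inconsistent separation has an exact price, which appears once the classifier must be computable. The main contributions are:

- We construct a polynomial-time classifier for additive boundaries. It estimates the boundary with the minimax exponent under Tsybakov's condition alone. Under locally consistent separation with exponent at least one, it also attains the minimax exponent for the excess risk.
- We prove a matching lower bound for all polynomial-time algorithms, by reduction from noisy XOR with constant noise. When the separation is inconsistent, no efficient training method for any architecture attains the minimax rate. Even the slower DNN rates above are out of reach.

To our knowledge, this is the first exact statistical–computational gap in the smooth boundary model. The dimension is fixed and can be as small as five, and the hard distributions have uniform features.

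## 2. Preliminary

We write $|S|$ for the Lebesgue measure of a region or the size of a finite set. The constants $c,C$ and those hidden in $O(\cdot)$, $\lesssim$ and $\asymp$ depend only on fixed parameters, including the dimension. All estimates are for sufficiently large $n$.

### 2.1 Binary classification

Let $d=m+1\ge2$. We observe $n$ independent copies of $(X,Y)$, where $X=(x,z)\in[0,1]^m\times[0,1]$ and $Y\in\{\pm1\}$. The density of $X$ is at most $C_0$. Let $\psi$ be the product of this density and $\mathbb E[Y\mid X]$. For balanced classes, $\psi$ is half the difference of the class densities, although we do not require exact balance. The excess risk of a classifier $\hat C$ is
$$\mathcal E(\hat C)=\int_{\{\hat C\ne\operatorname{sign}\psi\}}|\psi|\,dx\,dz .$$

### 2.2 Smooth boundary assumption

Fix $\beta>1$. We assume throughout that $\psi(x,z)(f^*(x)-z)\ge0$, where
$$f^*(x)=g_1(x_1)+\dots+g_m(x_m)\in[0,1]$$
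and each $g_j$ has $\beta$-Hölder norm at most $C_0$. No smoothness is imposed on $\psi$.

### 2.3 Separation assumption

Let $0<\kappa<\infty$ and $\max(1,\kappa)\le\kappa^+\le\infty$. Write
$$\gamma=1/\kappa,\qquad\gamma'=1/\kappa^+,$$
and take $C_0\ge2^{1+\gamma}$. We consider two conditions.

- **(N)** $|\{|\psi|\le t\}|\le2(C_0t)^\kappa$ for all $t>0$.
- **(M)** $C_0^{-1}|z-f^*(x)|^{\gamma}\le|\psi(x,z)|\le C_0|z-f^*(x)|^{\gamma'}$ almost everywhere.

Denote the resulting classes of distributions by $\mathcal P_N(\kappa)$ and $\mathcal P_M(\kappa,\kappa^+)$. Condition (N) is Tsybakov's noise condition, and (M) implies (N). The pair $(\kappa,\kappa^+)$ plays the role of $(\kappa^-,\kappa^+)$ in Hu et al. The separation is *consistent* if $\kappa^+=\kappa$.

Additive boundaries have bracketing entropy exponent $1/\beta<1$. By Mammen and Tsybakov (1999) and Tsybakov (2004), the minimax excess risk under (N) therefore has order $n^{-\alpha_{\rm stat}}$, where
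$$\alpha_{\rm stat}=\frac{1+\gamma}{1+2\gamma+1/\beta}.$$
The minimax exponent for the $L_1$ error of the boundary is $1/(1+2\gamma+1/\beta)$.

### 2.4 Computation in classification

A randomized algorithm is *efficient* if training and evaluation take time polynomial in $n$. Real numbers are handled to polynomially many bits, and we suppress rounding. Let $\alpha_{\rm poly}(\mathcal P)$ be the supremum of all $\alpha$ for which some efficient classifier satisfies $\sup_{\mathcal P}\mathbb E\,\mathcal E(\hat C)=O(n^{-\alpha})$.

A *$k$-XOR clause* on $N_0$ variables consists of a uniform tuple $(i_1,\dots,i_k)$ of distinct indices and a label $y$. Under the null law, $y$ is a fair sign. Under the planted law, $y$ is $\sigma_{i_1}\cdots\sigma_{i_k}$ times an independent sign of mean $\theta$. The secret $\sigma\in\{\pm1\}^{N_0}$ is uniform and common to all clauses.

- **XOR$(k,\varsigma)$** For some constant $\theta\in(0,1)$, no polynomial-time test given $\lfloor N_0^{\varsigma}\rfloor$ clauses distinguishes the two laws with both error probabilities tending to zero.

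The standard *noisy XOR conjecture* asserts this for all $k\ge3$ and $\varsigma<k/2$. It goes back to Feige (2002) and Alekhnovich (2003). It is supported by statistical query and sum-of-squares lower bounds (Feldman et al., 2015; Kothari et al., 2017). Bresler and Harbuzova (2026) give a recent account.

Optimal rates under two-sided separation conditions were also obtained by Tsybakov and van de Geer (2005) and, for DNNs, by Meyer (2022). Neither gives an efficient algorithm.

The closest computational results concern halfspaces in growing dimension. Diakonikolas et al. (2020) learn these under Tsybakov noise with polynomially many samples, for well-behaved feature distributions. Distribution-free hardness is known from Nasser and Tiegel (2022) and Diakonikolas et al. (2022). Diakonikolas et al. (2021) show that Massart noise can hide a biased Gaussian halfspace from low-degree moments, and our lower bound uses a discrete form of that idea. None of these works determines a nonparametric rate.

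## 3. Main results – convergence in polynomial time

We first bound the error in estimating the boundary.

**Theorem 1.** *Consider either $\mathcal P_N(\kappa)$ with $p=1$, or $\mathcal P_M(\kappa,\kappa^+)$ with $p=1+\gamma'$. For every $d\ge2$ and every $\alpha<p/(1+2\gamma+1/\beta)$, there is an efficient estimator $\hat f$ such that, uniformly over the class,*
$$\mathbb E\int|\hat f-f^*|^p\,dx=O(n^{-\alpha}).$$
*The classifier $\operatorname{sign}(\hat f(x)-z)$ has expected excess risk $O(n^{-\alpha})$.*

Taking $p=1$ shows that estimating the boundary in $L_1$ has no computational price in the exponent.

**Remark (Idea of the algorithm).** The true boundary satisfies $\mathbb E[Y(f^*(x)-z)T(X)]\ge0$ for all $T\ge0$. This is the certificate used for halfspaces by Diakonikolas et al. (2020) and Chen et al. (2020). We avoid searching for a violated certificate, and instead maintain a matrix of second moments over candidate boundaries. Wherever the candidates disagree, we choose $T$ so that their average payoff is zero on every observation, while the truth earns a positive expected payoff. A regret bound then forces them to agree with the truth. Additivity makes the payoff quadratic, because an additive error has an additive majorant of comparable norm.

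Combining Theorem 1 with the divide-and-conquer idea of Hu et al. makes their additive rate computable. The assumption below is their localized condition (M1, M2), with (M1) imposed at all distances from the boundary.

**Corollary 2.** *Suppose that*
$$C_0^{-1}\le\frac{|\psi(x,z)|}{|z-f^*(x)|^{1/K(x)}}\le C_0,$$
*where the unknown function $K\ge\kappa\ge1$ has a fixed Hölder modulus of continuity. For every $\alpha<\alpha_{\rm stat}$, an efficient classifier has expected excess risk $O(n^{-\alpha})$.*

## 4. Main results – the price of inconsistent separation

If $\kappa^+>\kappa$, the excess risk exponent in Theorem 1 is smaller than $\alpha_{\rm stat}$. The next theorem shows that this loss is unavoidable. It places no restriction on the form of the classifier.

**Theorem 3.** *Let $\kappa^+>\kappa$. Assume XOR$(k,\varsigma)$ for an odd $k\ge3$ and some $\varsigma>1$. If $d\ge k+2$, then*
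$$\alpha_{\rm poly}\big(\mathcal P_M(\kappa,\kappa^+)\big)\le\frac{1+\gamma'}{\min\{1+2\gamma+1/\beta,\ 1+\gamma'+\varsigma/\beta\}}.$$
*This remains true if $X$ is known to be uniform.*

**Corollary 4 (Exact polynomial-time rates).** *Assume the noisy XOR conjecture and let $d\ge5+4\beta/\kappa$. Then*
$$\alpha_{\rm poly}\big(\mathcal P_N(\kappa)\big)=\frac{\beta\kappa}{\beta(\kappa+2)+\kappa},$$
*and, for $\kappa^+>\kappa$,*
$$\alpha_{\rm poly}\big(\mathcal P_M(\kappa,\kappa^+)\big)=\frac{1+1/\kappa^+}{1+2/\kappa+1/\beta}.$$
*Under (M), the exponent $\alpha_{\rm stat}$ can be approached efficiently if and only if $\kappa^+=\kappa$. If $\kappa\ge4\beta$, all these statements hold for every $d\ge5$ and require only the conjecture for $k=3$.*

*Proof.* Let $k$ be the largest odd integer with $k\le d-2$, or let $k=3$ for the last claim. In both cases $k/2\ge1+2\beta\gamma$. Let $\varsigma\uparrow k/2$ in Theorem 3 and compare with Theorem 1. For (N), use $\mathcal P_M(\kappa,\infty)\subset\mathcal P_N(\kappa)$. ∎

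For sufficiently large fixed $d$, a weaker assumption suffices: for every $\varsigma$, XOR$(k,\varsigma)$ holds for some odd $k$.

**Remark (Origin of suboptimality).** The table gives the exponent of $1/\epsilon$ in the sample size for excess risk $\epsilon$.

| Method | Sample size exponent |
|---|---|
| Minimax | $\dfrac{1+2\gamma}{1+\gamma}+\dfrac1{\beta(1+\gamma)}$ |
| DNN bound of Hu et al., effective dimension one | $\dfrac{1+2\gamma}{1+\gamma}+\dfrac1{\beta(1+\gamma')}$ |
| Best efficient algorithm | $\dfrac{1+2\gamma}{1+\gamma'}+\dfrac1{\beta(1+\gamma')}$ |

In the DNN bound, inconsistency affects only the approximation term. For efficient algorithms it affects both terms.

For example, take (N) with $\beta=2$, $\kappa=1$ and $d\ge13$. The three rates are $n^{-4/7}$, $n^{-1/2}$ and $n^{-2/7}$. As $\kappa\to0$, with $d$ as in Corollary 4, $\alpha_{\rm stat}$ tends to $1/2$ while $\alpha_{\rm poly}$ tends to zero.

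## 5. Discussion

Upper bounds on class separation can look like technical devices for controlling approximation error. For additive boundaries, they decide which rates are computable. Under Tsybakov's condition alone, an efficient learner can locate the boundary optimally. It cannot, however, make that estimate more accurate in the places where mistakes are expensive.

Our results have several limitations. The lower bound is conditional on an average-case hardness assumption. We determine exponents, and do not track subpolynomial factors. Below the dimension threshold in Corollary 4, the two bounds need not match. We do not treat $\kappa^+<1$, which would require control of the boundary error in $L_p$ for $p>2$. Finally, our algorithm is not gradient descent on a network. Whether ordinary training reaches $\alpha_{\rm poly}$ is a natural next question.

## 6. Technical details

Sections 6.1–6.2 prove the upper bounds, and Sections 6.3–6.5 prove the lower bound. Auxiliary notation is local to each part.

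### 6.1 Localized refinement

Note that $p\le\min(2,1+2\gamma)$. Fix a small $\eta>0$ and put
$$\delta=n^{-1/(1+2\gamma+1/\beta)},\qquad\varepsilon=n^{-\eta},\qquad q=20+12\gamma,\qquad q_1=2q+57.$$
Let $N$ be the smallest power of two with $N^{-\beta}\le\delta$. Then $n\delta^{1+2\gamma}\asymp N$.

A *cell* is a dyadic interval of length $1/N$. A *box* is a product $S=S_1\times\dots\times S_m$ of unions of cells. We write $\mathbb E_S$ and $\|\cdot\|_S$ for the mean and $L_2$ norm under the uniform law on $S$. Let $V_l$ be the space of additive functions whose components are polynomials of degree at most $\lfloor\beta\rfloor$ on each dyadic interval of length $2^{-l}/N$.

**Lemma 5.** *Suppose we are given a box $S$, a function $f_0\in V_0$ and a number $A\le1$ with*
$$\|f^*-f_0\|_S\le A,\qquad A|S|^{1/p}\ge\delta\varepsilon^{-q_1}.$$
*From $n'\asymp n$ fresh observations, an efficient algorithm finds a box $S'\subset S$ and $f_1\in V_0$ such that, with probability $1-O(\varepsilon^{1/2})$,*
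$$|S\setminus S'|\le\varepsilon^{1/2}|S|,\qquad\|f^*-f_1\|_{S'}\le\varepsilon^{1/5}A.$$

*Proof.* Put $e^*=(f^*-f_0)/A$ and $\zeta=(z-f_0(x))/A$. Let $t=(A|S|)^\gamma$ under (N), and $t=A^\gamma$ under (M). In both cases $A|S|t^2\ge(A|S|^{1/p})^{1+2\gamma}$, so
$$nA|S|t^2\gtrsim N\varepsilon^{-q_1}.\tag{1}$$
Set $\lambda=A|S|t\varepsilon^q$.

**Step 1: features.** On $S$, any $g\in V_l$ is an orthogonal sum of a constant and centered univariate components. Equivalence of norms for polynomials on an interval gives two facts:

- For $g\in V_l$, we have $\sup_S g^2\le C2^lN\|g\|_S^2$.
- For $g\in V_0$, there is $w\in V_0$ with $w\ge|g|$ on $S$ and $\|w\|_S\le C\|g\|_S$. To obtain it, replace each summand by its cellwise maximum absolute value.

Let $\phi_l(x)$ list an orthonormal basis of $V_l$ on $S$. Put $L=\lceil\log_2n\rceil$ and $\phi=(2^{-l/2}\phi_l)_{l=0}^L$. The first fact and Cauchy–Schwarz give
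$$\|\phi(x)\|^2\le CN\log n,\qquad\|v^\top\phi\|_S^2\le2\|v\|^2.\tag{2}$$

Let $P_l\in V_l$ be the piecewise Taylor approximation of $f^*$. Each of its components has uniform error $O(\delta2^{-l\beta})$. Define
$$e=\frac{P_L-f_0}{A}=\frac{P_0-f_0}{A}+\sum_{l=1}^L\frac{P_l-P_{l-1}}A.$$
The level-$l$ term has coefficient norm $O(2^{-l(\beta-1/2)})$ in the features $\phi$. The sum over $l\ge1$ is uniformly $O(\delta/A)$. By the second fact, there is $w^-\in V_0$ with $w^-\ge|e|$ and $\|w^-\|_S\le C$. Setting $w^+=w^-+e$, we have on $S$
$$e=w^+-w^-,\qquad w^\pm=(u^\pm)^\top\phi\ge0,\qquad\|u^\pm\|\le C.$$

Let $\Pi$ be the orthogonal projection onto $V_0$ on $S$. It acts on an additive function by projecting each component onto polynomials, cell by cell. On a cell $I$, this projection has kernel bounded by $C/|I|$. Consequently,
$$\sup_S|e-e^*|\le C/n,\qquad\sup_S|\Pi e-e^*|\le C\delta/A.\tag{3}$$

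Define the following vectors, of dimension $D=O(Nn)$:
$$\mathbf u=(1,u^+,u^-),\quad\mathbf 1=(1,0,0),\quad\mathbf w^+(x)=(0,\phi(x),0),\quad\mathbf w^-(x)=(0,0,\phi(x)).$$
Put $\mathbf e=\mathbf w^+-\mathbf w^-$. Only $\mathbf u$ is unknown, and $\mathbf u^\top\mathbf e=e$.

**Step 2: a payoff where the variance is large.** Let $\rho$ be a positive semidefinite matrix of trace one. In Steps 2 and 3, assume $\rho_{00}:=\mathbf 1^\top\rho\mathbf 1\ge\varepsilon$. Put $\langle\mathbf a,\mathbf b\rangle_\rho=\mathbf a^\top\rho\mathbf b/\rho_{00}$, and define the functions of $x$
$$\bar e=\langle\mathbf e,\mathbf 1\rangle_\rho,\quad\mathbf e^\circ=\mathbf e-\bar e\mathbf 1,\quad\sigma=\|\mathbf e^\circ\|_\rho,\quad\omega=\|\mathbf w^+\|_\rho+\|\mathbf w^-\|_\rho.$$
Then $\sigma,|\bar e|\le\omega$, and (2) gives $\|\omega\|_S^2\le8/\varepsilon$. Let
$$B=\{x\in S:\sigma\ge\varepsilon^2,\ \omega\le\varepsilon^{-3}\},\qquad b=|B|/|S|.$$

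We have $\sigma^2=\langle\mathbf e^\circ,\mathbf w^+-\mathbf w^-\rangle_\rho$. For each $x\in B$, we can therefore choose $\mathbf w\in\{\mathbf w^+,\mathbf w^-\}$ such that $\chi=\langle\mathbf e^\circ,\mathbf w\rangle_\rho$ satisfies $\varepsilon^4/2\le|\chi|\le\varepsilon^{-6}$. Write $\bar w=\langle\mathbf w,\mathbf 1\rangle_\rho$ and $\ell=\varepsilon^7/8$, and define the window
$$\mathcal W=\{(x,z):x\in B,\ \operatorname{sign}(\chi)(\zeta-\bar e)\in[\ell,2\ell]\}.$$
On $\mathcal W$, set
$$\tau=\frac{\chi}{\zeta-\bar e}-\bar w,\qquad\mathbf a=\mathbf e-\zeta\mathbf 1,\qquad\mathbf T=\mathbf w+\tau\mathbf 1,\qquad M=\frac{\mathbf a\mathbf T^\top+\mathbf T\mathbf a^\top}2.$$
Set $M=0$ elsewhere. Since $|\bar w|\le\varepsilon^{-3}$, we have $1\le\tau\le9\varepsilon^{-13}$. The choice of $\tau$ gives the key identity
$$\operatorname{tr}(\rho M)=\rho_{00}\big[\chi-(\zeta-\bar e)(\bar w+\tau)\big]=0.\tag{4}$$

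The window may leave $0\le z\le1$. We therefore extend $\psi$ by $+1$ for $z<0$ and by $-1$ for $z>1$, and draw $(x,z,Y)$ in one of two ways, each with probability $1/2$:

- Take a fresh observation.
- Draw $x$ uniformly from $[0,1]^m$. Draw $z$ uniformly from a unit interval containing the window above $x$, and put $Y=\mathbb I\{z<0\}-\mathbb I\{z>1\}$.

For any function $g$ supported on $\mathcal W$, we then have $\mathbb E[Yg]=\frac12\int\psi g$ and $\mathbb E[Y^2g^2]\le C_0\int g^2$.

The function $\psi$ has the sign of $e^*-\zeta$, and $\mathbf u^\top\mathbf T\ge1$. By (3),
$$\mathbb E[Y\mathbf u^\top M\mathbf u]\ge\frac12\int_{\mathcal W}|\psi|\,|e^*-\zeta|-CA|S|\varepsilon^{-13}/n.$$
The last term is at most $\varepsilon\lambda$ by (1).

Let $\mathcal W'$ be the part of $\mathcal W$ where $|e^*-\zeta|\ge\ell/4$. Its measure lies between $A\ell b|S|/2$ and $1$. Under (N), at least half of $\mathcal W'$ has $|\psi|\ge c|\mathcal W'|^\gamma$. Under (M), $|\psi|\ge c(A\ell)^\gamma$ throughout $\mathcal W'$. In either case, the integral is at least $cA|S|t\,\ell^{2+\gamma}b^{1+\gamma}$. By the choice of $q$,
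$$\mathbb E[Y\mathbf u^\top M\mathbf u]\ge\lambda\big(\mathbb I\{b>\varepsilon^5\}-\varepsilon\big).\tag{5}$$

**Step 3: a payoff where the variance is small.** Let $\mathbf m_0=\mathbb E_S\mathbf e^\circ$ and $\mathbf m_j(x_j)=\mathbb E_S[\mathbf e^\circ\mid x_j]$. Additivity gives
$$\mathbf e^\circ=\sum_{j=1}^m\mathbf m_j-(m-1)\mathbf m_0.$$
Keep a cell of $S_j$ if the average of $\|\Pi\mathbf m_j\|_\rho^2$ over it is at most $\varepsilon^2$. Let $S(\rho)$ be the box formed by the kept cells, except that $S(\rho)=\emptyset$ if $\|\mathbf m_0\|_\rho>\varepsilon$. Define
$$Q=\frac1{|S|}\int_{S(\rho)}(\Pi\mathbf e^\circ)(\Pi\mathbf e^\circ)^\top dx.$$
The construction and (2) give
$$\operatorname{tr}(\rho Q)\le C\varepsilon^2,\qquad\|Q\|\le C/\varepsilon,\qquad\mathbf u^\top Q\mathbf u=\frac1{|S|}\int_{S(\rho)}(\Pi e-\Pi\bar e)^2.\tag{6}$$

By the kernel bound, $\|\mathbf m_j\|_\rho$ has average at least $c\varepsilon$ on every discarded cell. Jensen's inequality gives $\mathbb E_S\|\mathbf m_j\|_\rho\le\mathbb E_S\sigma$ for $0\le j\le m$. Markov's inequality therefore gives $|S\setminus S(\rho)|/|S|\le C\,\mathbb E_S\sigma/\varepsilon$. Moreover,
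$$\mathbb E_S\sigma\le\varepsilon^2+\sqrt b\,\|\omega\|_S+\varepsilon^3\|\omega\|_S^2.$$
It follows that
$$b\le\varepsilon^5\quad\Longrightarrow\quad|S\setminus S(\rho)|\le C\varepsilon|S|.\tag{7}$$

**Step 4: matrix multiplicative weights.** Define a payoff matrix $G$ and a loss $\mathcal L(\rho)$ by
$$(G,\mathcal L(\rho))=\begin{cases}(\lambda\mathbf 1\mathbf 1^\top,\ 1),&\rho_{00}<\varepsilon,\\(YM+\lambda Q,\ \mathbb I\{b>\varepsilon^5\}+\mathbf u^\top Q\mathbf u),&\rho_{00}\ge\varepsilon.\end{cases}$$
By (4)–(6),
$$\operatorname{tr}(\rho G)\le\varepsilon\lambda,\qquad\mathbb E[\mathbf u^\top G\mathbf u\mid\rho]\ge\lambda(\mathcal L(\rho)-\varepsilon).\tag{8}$$

By (2), $\|\mathbf a\|^2$ and $\|\mathbf T\|^2$ are at most $N\varepsilon^{-27}$ on $\mathcal W$. For every unit vector $v$, we also have
$$\int_{\mathcal W}\big[(v^\top\mathbf a)^2+(v^\top\mathbf T)^2\big]\le CA|S|\varepsilon^{-26}.$$
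Using $2\|Mv\|\le\|\mathbf a\||v^\top\mathbf T|+\|\mathbf T\||v^\top\mathbf a|$, we obtain
$$\|G\|\le2N\varepsilon^{-27},\qquad\mathbb E[G^2\mid\rho]\preceq\Sigma I,\qquad\Sigma:=A|S|N\varepsilon^{-54}.$$

Take $h=\varepsilon\lambda/\Sigma$, so that $h\|G\|\le1$. For $i=1,\dots,n'$, let $\rho_i$ be $\exp(h\sum_{j<i}G_j)$ normalized to trace one, and form $G_i$ from $\rho_i$ and a new draw. This is the update of Tsuda et al. (2005) and Arora and Kale (2007). The Golden–Thompson inequality, together with $\exp(hG)\preceq I+hG+h^2G^2$, gives
$$\lambda_{\max}\Big(\sum_iG_i\Big)\le\sum_i\operatorname{tr}(\rho_iG_i)+h\sum_i\operatorname{tr}(\rho_iG_i^2)+\frac{\log D}h.$$

Each of the three terms on the right has expectation at most $n'\varepsilon\lambda$. For the last term, this amounts to $n'A|S|t^2\ge N\varepsilon^{-56-2q}\log D$, which follows from (1). Since $\|\mathbf u\|\le C$, (8) now yields
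$$\frac1{n'}\sum_i\mathbb E\mathcal L(\rho_i)\le C\varepsilon.$$

**Step 5: output.** Choose $\rho$ uniformly among the iterates. If $\rho_{00}<\varepsilon$, declare failure. Otherwise return
$$S'=S(\rho),\qquad f_1=f_0+A\Pi\bar e.$$
With probability $1-O(\varepsilon^{1/2})$, we have $\mathcal L(\rho)\le\varepsilon^{1/2}$. Then $\rho_{00}\ge\varepsilon$ and $b\le\varepsilon^5$, so (7) gives the required bound on $|S\setminus S'|$. By (3) and (6),
$$\|f^*-f_1\|_{S'}\le CA\varepsilon^{1/4}+C\delta\le\varepsilon^{1/5}A.$$

All matrices have polynomial size. The quantities in Step 3 are integrals of piecewise polynomials over polynomially many cubes. Membership in $B$ is checked only at the drawn points. Hence the algorithm is efficient. ∎

### 6.2 Global convergence analysis

*Proof of Theorem 1.* To process a box $S$, start with $f_0=0$ and $A=1$. As long as the current box satisfies $A|S|^{1/p}\ge\delta\varepsilon^{-q_1}$, apply Lemma 5 and continue with $(S',f_1,\varepsilon^{1/5}A)$. Abort and output zero if a call declares failure or discards more than the stated fraction.

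There are $O(1/\eta)$ calls. If they all succeed, the final box $\tilde S$ and estimate $\hat f$ satisfy
$$\int_{\tilde S}|\hat f-f^*|^p\le|\tilde S|A^p\le(\delta\varepsilon^{-q_1})^p,\tag{9}$$
where we used $p\le2$.

The discarded region is a disjoint union of at most $m$ boxes. Its relative measure is $O(\varepsilon^{1/2})$. Starting from $[0,1]^m$, process these boxes recursively. A box of measure at most $n^{-2}$ triggers no call, so the total number of calls and boxes is bounded independently of $n$. Each call can therefore use its own constant fraction of the sample.

Summing (9), we obtain $\int|\hat f-f^*|^p\lesssim(\delta n^{q_1\eta})^p$ with probability $1-O(\varepsilon^{1/2})$.

Clip the estimate to $[0,1]$, repeat the procedure on a large constant number of disjoint subsamples, and take the pointwise median. With probability $1-O(n^{-2})$, a majority of the runs succeed. The pointwise error of the median is then at most the largest error among the successful runs. Thus
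$$\mathbb E\int|\hat f-f^*|^p\lesssim(\delta n^{q_1\eta})^p.$$
Since $q_1$ does not depend on $\eta$, choosing $\eta$ small proves the first claim. The second follows by integrating $|\psi|\le C_0|z-f^*|^{p-1}$ between the two boundaries. ∎

*Proof of Corollary 2.* Fix $\epsilon>0$. Divide $[0,1]^m$ into a constant number of dyadic cubes on which $1/K$ varies by at most $\epsilon$. Above each cube $J$, condition (M) holds with reciprocal exponents $\gamma_J'\le\gamma_J\le\gamma$ from a fixed finite grid, where $\gamma_J>0$ and $\gamma_J-\gamma_J'\le3\epsilon$.

The preceding proof applies with $J$ as the initial box. The function $u\mapsto(1+u)/(1+2u+1/\beta)$ is decreasing because $\beta>1$. With the correct grid values, the total expected excess risk is therefore $O(n^{-\alpha_{\rm stat}+4\epsilon})$.

Try all of the finitely many assignments of grid values, and select one by its 0-1 loss on held-out data. Condition (N) gives $\mathbb P_X(\hat C\ne\operatorname{sign}\psi)\lesssim\mathcal E(\hat C)^{1/(1+\gamma)}$. By Bernstein's inequality, selection costs a constant factor and an additive term $O((\log n/n)^{(1+\gamma)/(1+2\gamma)})$, which is negligible. ∎

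### 6.3 Construction of the hard distributions

We may take $m=k+1$, because further coordinates can be filled with independent uniform variables. Fix any $\nu$ with
$$\nu(1+2\gamma+1/\beta)>1,\qquad\nu(1+\gamma'+\varsigma/\beta)>1.\tag{10}$$
Given $N_0$, put $N=\lfloor N_0/(2km)\rfloor$ and
$$a=c_1N^{-\beta},\qquad n=\lceil a^{-1/\nu}\rceil,\qquad t=a^\gamma\log n,\qquad s=c_2a^{\gamma'}.$$
By (10), there is $\eta>0$, depending only on the exponents, such that
$$t^2(1+na/N)\le n^{-3\eta},\qquad N+nas=o(N_0^\varsigma).\tag{11}$$
Fix an even $r>k$ with $Nn^{-\eta(r-k)}\to0$. The small constants $c_1,c_2$ are chosen after $r$. It suffices to show that no efficient classifier has worst-case expected excess risk $o(as)$, since $as\asymp n^{-\nu(1+\gamma')}$.

The labels will combine two signals. A strong signal of size $s$ makes mistakes expensive and is computationally hidden. A weak signal of size $t$ is required by the noise condition, and it leaks information about the boundary. The main difficulty is to simulate this leakage without knowing the secret. We do so by splitting the hidden information into shares, an idea borrowed from leakage-resilient cryptography (Ishai et al., 2003; Duc et al., 2014).

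**The boundary.** Divide each axis into $N$ equal cells. A *site* $v=(j,i)$ is cell $i\in\{0,\dots,N-1\}$ of axis $j$. Give each site an independent uniform vector $\tau_v\in\{\pm1\}^r$, and define its *shares* by
$$\xi_v^l=\prod_{l'\ne l}\tau_v^{l'},\qquad l=1,\dots,r.$$
Since $r$ is even, this map is a bijection, and it fixes the all-ones vector. Writing $\xi^D=\prod_{l\in D}\xi^l$, we have
$$\xi^D=\tau^D\ \text{ for even }|D|,\qquad\xi^D=\tau^{D^c}\ \text{ for odd }|D|.\tag{12}$$

Let $\varphi$ be a smooth function with values in $[0,1]$, supported in $(0,1)$ and equal to one on $[1/4,3/4]$. We call the latter interval its *plateau*. Take further independent uniform bits $\omega_{j,i}^l\in\{0,1\}$, put $\lambda=1/(4mr)$, and define
$$W(x)=\sum_{j=1}^m\sum_{i=-1}^{2N-1}\varphi(Nx_j-i/2)\sum_{l=1}^r\omega_{j,i}^l,$$
$$F(x)=\sum_{j=1}^m\sum_{i=0}^{N-1}\varphi(Nx_j-i)\sum_{l=1}^r\xi_{j,i}^l+\lambda W(x).$$
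Then $0\le\lambda W\le1/2$, and every $x_j$ lies on the plateau of some bump in $W$.

Set $f^*=1/2+aF$. For small $c_1$, this boundary satisfies Section 2.2. Write $\zeta=(z-1/2)/a$ and $R=mr+1$.

**The strong signal.** Let $\Omega$ consist of the points for which each $x_j$ is in the middle half of its cell and $\zeta\in[mr-1,mr-1/2]$. Then $|\Omega|\asymp a$.

Let $v_1,\dots,v_m$ be the sites containing the coordinates of $x$. Call $x$ *top* if all their bits equal $+1$. On $\Omega$, we have $F-\zeta\ge1/2$ at top points and $F-\zeta\le-1/2$ elsewhere. Define
$$U(x)=\frac1m\sum_{j=1}^m\prod_{j'\ne j}\Big(\frac1r\sum_{l=1}^r\tau_{v_{j'}}^l\Big),\qquad\upsilon=\frac1{mr^k}.$$

This is an average of $mr^k$ signs, each a product of $k$ bits. If all these signs are $+1$, the bits must agree within each site and then across sites. Since $k$ is odd, they all equal $+1$. Hence $U=1$ at top points and $U\le1-2\upsilon$ elsewhere.

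**The labels.** Let $H(u)=(-1)^{\lfloor u\rfloor}\operatorname{dist}(u,\mathbb Z)^\gamma$, so that $H(u+1)=-H(u)$. Take $X$ uniform. In the strip $|\zeta|\le R$, set
$$\psi=t(F-\zeta)+\frac{t\lambda}2H\Big(\frac{F-\zeta}\lambda\Big)+s(U-1+\upsilon)\mathbb I_\Omega.\tag{13}$$
Outside the strip, set $\psi=-C_0^{-1}\operatorname{sign}(\zeta)\,(a(|\zeta|+R))^\gamma$.

**Lemma 6.** *For small $c_2$ and large $n$, all these distributions belong to $\mathcal P_M(\kappa,\kappa^+)$, and $|\psi|\ge s\upsilon$ on $\Omega$.*

*Proof.* The function $u+H(u)/2$ has the sign of $u$. On any fixed bounded interval, its absolute value lies between $c|u|^\gamma$ and $C|u|^{\gamma'}$, because $\gamma'\le\min(1,\gamma)$.

Put $\Delta=|f^*-z|=a|F-\zeta|$. The sum of the first two terms in (13) has the correct sign. Its magnitude lies between $c(\log n)\Delta^\gamma$ and $Ca^{\gamma-\gamma'}(\log n)\Delta^{\gamma'}=o(1)\Delta^{\gamma'}$.

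On $\Omega$, the third term has the same sign and magnitude between $s\upsilon$ and $2s$. Since $\Delta\ge a/2$ there, it is at most $\Delta^{\gamma'}$ for small $c_2$.

Outside the strip, the lower bound in (M) follows from $|F|\le R$. If $|\zeta|\ge3R$, then $a(|\zeta|+R)\le2\Delta$, which gives the upper bound. If $R<|\zeta|<3R$, then $\Delta\ge a/2$ and $|\psi|=O(a^\gamma)=o(a^{\gamma'})$. Finally, $|\psi|\le1$ everywhere, so $\psi$ is a valid conditional mean. ∎

### 6.4 Removing the nonlinear weak signal

Split (13) into $T=mr+2$ summands:

- For each $(j,l)$, a *share term* $t\sum_i\varphi(Nx_j-i)\xi_{j,i}^l$.
- The *mask term* $t(\lambda W-\zeta)+\frac{t\lambda}2H((F-\zeta)/\lambda)$.
- The *strong term* $s(U-1+\upsilon)\mathbb I_\Omega$.

An observation in the strip can be generated by choosing one of these $T$ types uniformly, and then drawing a label whose mean is $T$ times that summand. We take $c_2$ small enough that $Ts(1+1/\theta)\le1$.

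Call the model obtained by deleting $H$ the *reduced model*. It need not satisfy (M), but it is statistically close to the original one.

**Lemma 7.** *After averaging over $\omega$, the joint laws of the shares $\xi$ and the sample in the two models have total variation distance $o(1)$.*

*Proof.* Condition on $\xi$, the features and the types. Only the mask labels depend on $\omega$. Write their means in the two models as $\theta_0v_i$ and $\theta_0v_i'$, where $\theta_0=Ct$ and $|v_i|,|v_i'|\le1/2$. Each $v_i'$ is affine in $\omega$. Generate the $i$th label by drawing a sign $V_i$ of mean $v_i$, or $v_i'$ in the reduced model, and multiplying it by an independent sign of mean $\theta_0$.

We use the comparison with erasures of Polyanskiy and Wu (2017). Multiplication by this independent sign contracts Kullback–Leibler divergence by a factor $\theta_0^2$ (Ahlswede and Gács, 1976). If $Z$ denotes the other outputs, the chain rule bounds the divergence between the models by
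$$\mathrm{KL}(Z)+\theta_0^2\,\mathbb E\,\mathrm{KL}(V_i\mid Z).$$
This is exactly the divergence when the $i$th label is replaced by $V_i$ with probability $\theta_0^2$ and by a blank otherwise. Making this replacement for each $i$ in turn, it suffices to bound the divergence of the revealed signs.

Join two revealed observations if some coordinates $x_j,x_j'$ differ by less than $1/N$. Different components of this graph depend on disjoint bits of $\omega$, so their divergences add.

An observation in a set $E$ has a *private coordinate* if, in that coordinate, its distance from every other member of $E$ is at least $1/N$. Call a component *good* if it has at most $r$ members and each nonempty subset has a member with a private coordinate.

A good component has the same law in both models. To see this, take any subset $I$ of it and expand
$$\prod_{i\in I}v_i-\prod_{i\in I}v_i'=\sum_{\emptyset\ne E\subset I}\ \prod_{i\in E}(v_i-v_i')\prod_{i\in I\setminus E}v_i'.$$
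Fix $E$, choose a member with a private coordinate, and choose a bump of $W$ whose plateau contains that coordinate. The $r$ bits of this bump affect no other factor indexed by $E$.

The product over $I\setminus E$ has degree at most $r-1$, so each of its monomials omits one of these bits. Flipping that bit changes the chosen member's value of $F/\lambda$ by one. It therefore reverses the sign of that member's $H$ factor and leaves the rest unchanged. Every term thus has mean zero. All moments of the signs agree, and so do their laws.

A bad component contributes at most $\log3$ per member to the divergence, since all conditional probabilities lie in $[1/4,3/4]$. It remains to count these members, averaging over features and types.

The expected number of revealed observations is $N\mu$, where $\mu=O(nat^2/N)=O(n^{-3\eta})$. Their $x$ coordinates are independent and uniform. Counting connected sets of size $r+1$ shows that components larger than $r$ contain $O(N\mu^{r+1})$ observations in expectation.

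Now consider a set of $e$ observations, with $2\le e\le r$, none of which has a private coordinate. In each coordinate, its proximity graph contains a forest with at least $e/2$ edges. Using two coordinates, this event has probability $O(N^{-e})$. The expected number of such sets is therefore $O(\mu^2)$, and each spoils at most $r$ members of a small component.

The expected divergence is $O(N\mu^{r+1}+\mu^2)=o(1)$. Pinsker's inequality completes the proof. ∎

### 6.5 Lower bound – proof of Theorem 3

Suppose an efficient learner has worst-case expected excess risk $o(as)$. We use it to distinguish planted XOR clauses from null clauses. Steps 1–3 simulate the reduced model when the clauses are planted.

**Step 1: weak observations.** Decide which observations lie in the strip, and assign their types. Observations outside the strip and reduced mask observations do not depend on $\xi$. Generate them directly, using our own bits $\omega$.

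Generate the share observations from temporary uniform shares, and then discard those shares. Given these observations, the posterior law of the shares is a product law. The posterior mean of one share is
$$b_v^l=\tanh\Big(\sum_iY_i\operatorname{artanh}(\vartheta_i)\Big).$$
Here the sum runs over observations of that share, and $\vartheta_i\in[0,Tt]$ is the known coefficient of the share in the $i$th label mean.

With probability $1-o(1)$, every share has $O(na/N+\log n)$ observations. By (11), given the temporary shares, each sum then has mean and sub-Gaussian variance $O(n^{-3\eta}\log n)$. Hoeffding's inequality and a union bound give
$$\max_{v,l}|b_v^l|\le n^{-\eta}\tag{14}$$
with probability $1-o(1)$.

Write $b_v^D=\prod_{l\in D}b_v^l$. Relative to the uniform law, the posterior density at site $v$ is
$$\prod_l(1+b_v^l\xi^l)=1+\sum_{D\ne\emptyset}b_v^D\xi^D.\tag{15}$$

**Step 2: resampling the shares through the secret.** Greedily select $mN$ clauses with pairwise disjoint variables, and assign one to each site. At most half the variables are ever used. Thus $O(N)$ clauses suffice with probability $1-o(1)$. The selection does not look at labels. Let $\sigma_{v,1},\dots,\sigma_{v,k}$ be the secret variables assigned to $v$, and let $y_v$ be the clause label.

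We define the new bits implicitly by
$$\tau_v^l=\rho_v^l\,\sigma_{v,\pi_v(l)},$$
where the signs $\rho_v^l$ and the map $\pi_v:\{1,\dots,r\}\to\{1,\dots,k\}$ are known to us.

Independently at each site, select a set $D$ with $1\le|D|\le r-k$ with probability $|b_v^D|/\theta$. With the remaining probability, select no set. This is possible by (14). There are three cases.

- If no set is selected, take $\pi_v\equiv1$ and $\rho_v$ uniform.
- If $|D|$ is even, take $\pi_v\equiv1$. Draw a fresh sign $y'$ of mean $\theta$, and choose $\rho_v$ uniformly subject to $\rho_v^D=\operatorname{sign}(b_v^D)y'$.
- If $|D|$ is odd, then $|D^c|$ is odd and at least $k$. Choose $\pi_v$ to take each of its $k$ values an odd number of times on $D^c$. Choose $\rho_v$ uniformly subject to $\rho_v^{D^c}=\operatorname{sign}(b_v^D)y_v$.

In the last two cases, (12) shows that $\xi_v^D$ equals $\operatorname{sign}(b_v^D)$ times a sign of mean $\theta$. In the odd case, this sign is the noise of the assigned clause. Given $\xi_v^D$, the shares are uniform. Their density is therefore $1+\theta\operatorname{sign}(b_v^D)\xi^D$.

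After averaging over the choice of $D$, the sites are independent, with densities
$$1+\sum_{1\le|D|\le r-k}b_v^D\xi^D.$$
By (14), their joint law is within $O(Nn^{-\eta(r-k+1)})=o(1)$ of the posterior (15) in total variation. The new shares and the weak observations thus have the required joint law, up to $o(1)$.

**Step 3: strong observations.** We first generate a *probe*: a pair $(X,Y)$ with $X$ uniform on $\Omega$ and $\mathbb E[Y\mid X]=\theta U(x)$.

Choose an axis $j$ uniformly. Take an unused clause and match its $k$ positions, in order, to the axes $j'\ne j$. Draw independent uniform indices $l_{j'}\in\{1,\dots,r\}$. Accept if, for every $j'$, the variable in that position is variable number $\pi_v(l_{j'})$ of some site $v$ on axis $j'$. Otherwise repeat with a new clause and new indices.

Each pair of a site and an index corresponds to exactly one variable. The acceptance probability is therefore bounded below, and the accepted sites and indices are independent and uniform.

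Multiply the accepted label by the corresponding $k$ signs $\rho_v^{l_{j'}}$. The result is the product of the $k$ bits $\tau_v^{l_{j'}}$ and an independent sign of mean $\theta$. Choose the site on axis $j$ uniformly, and draw $X$ uniformly from the part of $\Omega$ above these sites. This gives a probe. Conditional on the secret and all earlier choices, its law depends only on $\xi$.

A strong observation outside $\Omega$ has a fair label. For one inside $\Omega$, proceed as follows:

- With probability $Ts/\theta$, use a probe.
- With probability $Ts(1-\upsilon)$, use a uniform point of $\Omega$ with label $-1$.
- Otherwise, use a uniform point of $\Omega$ with a fair label.

The conditional label mean is $Ts(U-1+\upsilon)$, as required.

We have now simulated the joint law of $\xi$ and the reduced sample up to $o(1)$. By Lemma 7, it is also within $o(1)$ of the joint law in the original model.

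**Step 4: the test.** Run the learner on the simulated sample to obtain $\hat C$. Generate $N$ further probes and compute
$$Z=\frac1N\sum_{i=1}^NY_i\,\mathbb I\{\hat C(X_i)=1\}.$$
Declare the clauses planted if $Z>\theta2^{-mr-1}$.

With probability $1-o(1)$, the whole procedure uses $O(N+nas)=o(N_0^\varsigma)$ clauses. If the clauses run out or (14) fails, declare them null.

Under the null law, the new probe labels are fair signs, independent of their locations and of $\hat C$. Hence $Z\to0$ in probability.

For the planted law, first consider the original model. By Lemma 6 and the assumed risk bound, $\hat C$ disagrees with the Bayes classifier on a fraction
$$O\big(\mathcal E(\hat C)/(as)\big)=o_{\mathbb P}(1)$$
of $\Omega$. On $\Omega$, the Bayes classifier is positive exactly at top points. This fraction is therefore a function of $\xi$ and $\hat C$ alone, so the same conclusion holds in the simulation.

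By the law of large numbers on each axis, the proportion of top points in $\Omega$ tends to $2^{-mr}$. Since $U=1$ at these points, $Z\to\theta2^{-mr}$ in probability.

The test runs in polynomial time and both of its error probabilities vanish, contradicting XOR$(k,\varsigma)$. Therefore $\alpha_{\rm poly}\le\nu(1+\gamma')$ for every $\nu$ satisfying (10). Taking the infimum over $\nu$ proves the theorem. ∎

## References

- Ahlswede, R. and Gács, P. (1976). Spreading of sets in product spaces and hypercontraction of the Markov operator. *Annals of Probability* 4.
- Alekhnovich, M. (2003). More on average case vs approximation complexity. *FOCS*.
- Arora, S. and Kale, S. (2007). A combinatorial, primal-dual approach to semidefinite programs. *STOC*.
- Bresler, G. and Harbuzova, A. (2026). Average-case reductions for $k$-XOR and Tensor PCA. arXiv:2601.19016.
- Chen, S., Koehler, F., Moitra, A. and Yau, M. (2020). Classification under misspecification: halfspaces, generalized linear models, and connections to evolvability. *NeurIPS*.
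- Diakonikolas, I., Kane, D. M., Kontonis, V., Tzamos, C. and Zarifis, N. (2020). A polynomial time algorithm for learning halfspaces with Tsybakov noise. arXiv:2010.01705.
- Diakonikolas, I., Kane, D. M., Kontonis, V., Tzamos, C. and Zarifis, N. (2021). Learning general halfspaces with general Massart noise under the Gaussian distribution. arXiv:2108.08767.
- Diakonikolas, I., Kane, D. M., Manurangsi, P. and Ren, L. (2022). Cryptographic hardness of learning halfspaces with Massart noise. arXiv:2207.14266.
- Duc, A., Dziembowski, S. and Faust, S. (2014). Unifying leakage models: from probing attacks to noisy leakage. *EUROCRYPT*.
- Feige, U. (2002). Relations between average case complexity and approximation complexity. *STOC*.
- Feldman, V., Perkins, W. and Vempala, S. (2015). On the complexity of random satisfiability problems with planted solutions. *STOC*.
- Hu, T., Liu, R., Shang, Z. and Cheng, G. (2022). Minimax optimal deep neural network classifiers under smooth decision boundary. arXiv:2207.01602.
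- Ishai, Y., Sahai, A. and Wagner, D. (2003). Private circuits: securing hardware against probing attacks. *CRYPTO*.
- Kim, Y., Ohn, I. and Kim, D. (2021). Fast convergence rates of deep neural networks for classification. *Neural Networks* 138.
- Kothari, P. K., Mori, R., O'Donnell, R. and Witmer, D. (2017). Sum of squares lower bounds for refuting any CSP. *STOC*.
- Mammen, E. and Tsybakov, A. B. (1999). Smooth discrimination analysis. *Annals of Statistics* 27.
- Meyer, J. T. (2022). Optimal convergence rates of deep neural networks in a classification setting. arXiv:2207.12180.
- Nasser, R. and Tiegel, S. (2022). Optimal SQ lower bounds for learning halfspaces with Massart noise. arXiv:2201.09818.
- Polyanskiy, Y. and Wu, Y. (2017). Strong data-processing inequalities for channels and Bayesian networks. In *Convexity and Concentration*. Springer.
- Tsuda, K., Rätsch, G. and Warmuth, M. K. (2005). Matrix exponentiated gradient updates for on-line learning and Bregman projection. *Journal of Machine Learning Research* 6.
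- Tsybakov, A. B. (2004). Optimal aggregation of classifiers in statistical learning. *Annals of Statistics* 32.
- Tsybakov, A. B. and van de Geer, S. A. (2005). Square root penalty: adaptation to the margin in classification and in edge estimation. *Annals of Statistics* 33.
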